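# The Limits of Partial Enumeration for Submodular Maximization under the Intersection of Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial enumeration trades oracle calls for solution quality. Under $k$ matroid constraints, the SPROUT algorithm of Gu, Bian and Qian has approximation ratio $O(\min\{k,r/C\})$ with $\tilde O(kn^{C+1})$ calls, where $n$ is the size of the ground set and $r$ is the size of an optimal solution. We study how far this trade-off can be improved. Let $L=\min\{k,\log(n/r)\}$. We prove, without complexity assumptions, that ratio $\alpha$ requires $2^{\Omega(Lr/\alpha)}$ calls, provided that $k$, $L$ and $r$ exceed suitable constant multiples of $\alpha^{2+\epsilon}$, $\alpha^{1+\epsilon}$ and $\alpha$, respectively. At the cost of a factor $\log\alpha$ in the exponent, the first two thresholds drop to $\alpha^{1+\epsilon}$ and $\alpha^{\epsilon}$. The bounds also hold for unweighted $k$-matroid intersection. In particular, ratio $k^{1-\epsilon}$ requires $2^{\Omega(n)}$ calls for every large fixed $k$. When $n/r\le 2^k$, random enumeration matches the first bound up to a constant factor in the exponent. For larger $n$, we give a nearly matching algorithm for monotone objectives, partition matroids of capacity one, and $\alpha\ge 2(1+\log^* r)$.

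## Introduction

Many selection tasks, such as summarizing data and placing sensors, ask for a feasible set that maximizes a submodular function. Several simultaneous requirements are commonly modeled by the intersection of $k$ matroids. The objective is usually given by an oracle, so a basic question is how many oracle calls a given approximation ratio costs.

For monotone objectives, the greedy algorithm has ratio $k+1$ (Fisher, Nemhauser, and Wolsey 1978). Better solutions can be obtained by first guessing part of an optimal solution. For a single cardinality constraint, Nemhauser and Wolsey (1978) showed that this is the best use of additional calls. Gu, Bian, and Qian (2023) applied the idea to $k$ matroids and $m$ knapsacks. Their algorithm SPROUT enumerates all feasible sets of $C$ elements and obtains roughly the fraction
$$\frac{1}{k+m+3+2\sqrt{m+1}}+\frac Cr$$
of the optimum, using $\tilde O((k+\sqrt m)\,n^{C+1})$ calls at fixed accuracy. Their faster variant SPROUT++ samples single starting elements, and hits an optimal one with probability at least $r/n$ per trial.

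Both ends of this trade-off have since been improved. For linear objectives, Hajiaghayi and Mittal (2026) obtained ratio $(1/4+o(1))k$ in polynomial time. For submodular objectives, Inamdar (2027) obtained a constant ratio with $n\,2^{O(kr^2\log(kr))}$ calls. Enumeration is therefore far from optimal when $n$ is huge compared with $k$ and $r$.

The lower bounds that we know of do not say what the best trade-off is. Hajiaghayi and Mittal (2026) ruled out ratio $k/(4+\epsilon)$ with polynomially many calls. Doron-Arad, Kulik, and Shachnai (2024) proved exponential bounds, but for exact solutions. The bounds of Feldman, Harshaw, and Karbasi (2017) concern the larger class of $k$-extendible systems.

| Result | Ratio | Oracle calls |
|---|---|---|
| SPROUT (Gu, Bian, and Qian 2023) | $O(\min\{k,r/C\})$ | $\tilde O(kn^{C+1})$ suffice |
| Inamdar (2027) | $O(1)$ | $n\,2^{O(kr^2\log(kr))}$ suffice |
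| Hajiaghayi and Mittal (2026) | $k/(4+\epsilon)$ | superpolynomially many needed |
| Theorem 1(a) | $\alpha\le k^{1/2-\epsilon}$ | $2^{\Omega(Lr/\alpha)}$ needed |
| Theorem 1(b) | $\alpha\le k^{1-\epsilon}$ | $2^{\Omega(Lr/(\alpha\log\alpha))}$ needed |
| Theorem 2 | $2\le\alpha\le r$ | $\alpha\,(2n/r)^{O(r/\alpha)}$ suffice |
| Theorem 3 | $2(1+\log^*r)\le\alpha\le r$ | $n\,2^{O(kr\log^*r/\alpha)}$ suffice |

*Table 1: Bounds for $k$ matroids, where $L=\min\{k,\log(n/r)\}$. The lower bounds need $k$ large, and Theorem 1 also needs $L$ and $r$ large in terms of $\alpha$. Theorem 3 is for monotone objectives and partition matroids of capacity one.*

In this paper, we determine the exponent of the trade-off over a wide range of parameters. Suppose that $k$, $\log(n/r)$ and $r$ exceed large constant multiples of $\alpha^{2+\epsilon}$, $\alpha^{1+\epsilon}$ and $\alpha$, and that $n/r\le2^k$. Then the number of calls needed for ratio $\alpha$ is
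$$(n/r)^{\Theta(r/\alpha)}.$$
Thus, until $n/r$ is exponential in $k$, the matroid structure saves at most a constant factor in the exponent over guessing elements at random. The lower bound extends to ratio $k^{1-\epsilon}$ with a logarithmic loss in the exponent. It does not reach the ratio $k/(4+\epsilon)$ of Hajiaghayi and Mittal, but to our knowledge it is the first $2^{\Omega(n)}$ oracle lower bound for $k$-matroid intersection with a ratio that grows with $k$. It also shows that every fixed-parameter constant-factor algorithm needs a factor $2^{\Omega(kr)}$.

The proof uses several earlier ideas. We hide the optimum in a matroid of the kind constructed by Balcan and Harvey (2018). The candidates for the optimum come from a Tanner code on an expander (Tanner 1981; Sipser and Spielman 1996), here with random nonlinear local codes. The elements are local views of codewords, as in Feige et al. (1996) and Zuckerman (1996). Partition matroids enforce agreement between views, as in Hazan, Safra, and Schwartz (2006) and Lee, Svensson, and Thiery (2025). The main work is to make every large feasible set lie almost entirely in one candidate, while keeping the candidates numerous and nearly disjoint, and keeping $k$ independent of $r$.

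We complement the lower bound with two algorithms. SAMPLE is plain random enumeration. SPLIT shows that the term $k$ in $L$ is close to the truth for the class of instances that we construct.

## Preliminaries

Logarithms are to base 2, and $[d]=\{1,\dots,d\}$. For a non-negative function $f$ on the subsets of a ground set $\mathcal N$ of size $n$, write $f(S\mid B)=f(S\cup B)-f(B)$. The function is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. It is a matroid rank function if it is also monotone and integer-valued, and $f(S)\le|S|$ for all $S$.

**Definition 1 (Unit Partition Matroid).** A unit partition matroid is given by a partition of $\mathcal N$. A set is independent if it has at most one element in each part.

**Definition 2 (Submodular Maximization under $k$ Matroids and $m$ Knapsacks).** Maximize a non-negative submodular function $f$ over the feasible sets, namely those that are independent in $k$ given matroids and satisfy $m$ knapsack constraints with non-negative costs.

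We write OPT for the optimal value and $r$ for the size of an optimal solution. A feasible set has ratio $\alpha$ if its value is at least $\mathrm{OPT}/\alpha$. An oracle call evaluates $f$, or tests feasibility or independence, on any one set. Algorithms may be randomized, may know $r$, and may use unlimited computation. Our lower bounds use no knapsacks, so they hold for every $m$.

Marcus, Spielman, and Srivastava (2018) proved that for every even $q\ge2$ and every $\Delta\ge3$ there is a $\Delta$-regular bipartite multigraph $G=(V,E)$ on $q$ vertices whose eigenvalues, other than the two trivial ones $\pm\Delta$, are at most $2\sqrt{\Delta-1}$ in absolute value. Throughout, $G$ is such a graph, $\lambda=2/\sqrt\Delta$, and $E(v)$ is the set of edges at $v$. Let $\mathrm{ed}(X,Y)$ be the sum over $v\in X$ of the number of edges from $v$ to $Y$. Expanding indicator vectors in an eigenbasis gives
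$$\mathrm{ed}(X,X)\le\Delta|X|\Big(\frac{|X|}q+\lambda\Big),\tag{1}$$
$$\mathrm{ed}(X,Y)\le\Delta\Big(\frac{2|X||Y|}q+\lambda\sqrt{|X||Y|}\Big).\tag{2}$$

## Hard Instances

The basic idea is to let the constraints describe a large code, and to let the objective reward one secret codeword. We first describe the instances. The objects in the description are chosen in the analysis.

Let $\Sigma=\{0,1\}^h$ and $\sigma=2^h$. Each vertex $v$ of $G$ has a *local code* $\mathcal C_v\subseteq\Sigma^{E(v)}$.

**Definition 3 (Assignments).** An assignment $z$ chooses a word $z_v\in\mathcal C_v$ for each vertex of a nonempty set $\operatorname{dom}z\subseteq V$. It *satisfies* an edge if both ends lie in $\operatorname{dom}z$ and their words have the same symbol on that edge. It is *dense* if it satisfies at least $0.99\Delta$ edges at every vertex of its domain, and *perfect* if it satisfies all edges of $G$. Let $Z$ be the set of dense assignments with no proper dense extension, and let $Z^*\subseteq Z$ be the set of perfect assignments.

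There are $r$ *slots*. Slot $i$ has nonempty vertex sets $P_i\subseteq B_i\subseteq V$, and it *holds* all edges incident with $B_i$. An element of the ground set is a pair $(i,x)$, where $x$ gives a symbol to every edge held by $i$, and $x|_{E(v)}\in\mathcal C_v$ for all $v\in B_i$. A set of elements is *consistent* if it has at most one element from each slot and any two of its elements agree on the edges that both hold. The feasible sets will be exactly the consistent sets.

The objective depends on an element only through its projection
$$\pi(i,x)=\big(i,(x|_{E(v)})_{v\in P_i}\big)\in\mathcal P,\qquad \mathcal P=\bigcup_{i\in[r]}\Big(\{i\}\times\prod_{v\in P_i}\mathcal C_v\Big).$$
The vertices of $B_i\setminus P_i$ serve only to verify the words on $P_i$. Each $z\in Z$ defines a *candidate*
$$A_z=\{(i,(z_v)_{v\in P_i}) : P_i\subseteq\operatorname{dom}z\}\subseteq\mathcal P .$$
If $z$ is perfect, then $|A_z|=r$ and $A_z$ is the projection of a consistent set. The objective will be a matroid rank function that is large on one secret candidate and small on the others.

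### Theoretical Analysis

We prove the lower bound in Theorem 1, which relies on five lemmas. Lemma 1 constructs the objective, Lemma 2 the local codes, and Lemma 3 the slots. Lemmas 4 and 5 express consistency by few matroids.

Lemma 1 is a form of the construction of Balcan and Harvey (2018). We include a direct proof. For $J\subseteq Z$, write $A(J)=\bigcup_{z\in J}A_z$.

**Lemma 1.** *Let $b,t,r$ be positive integers with $bt\ge r$, and let $(A_z)_{z\in Z}$ be subsets of a finite set $\mathcal P$. Suppose that every nonempty $J\subseteq Z$ with $|J|\le2t$ contains a $z$ with $|A_z\cap A(J\setminus\{z\})|\le b$. Then there are matroid rank functions $g_0$ and $(g_z)_{z\in Z}$ on $\mathcal P$ such that:*

1. *$g_0(S)\le|S\setminus A_z|+2b$ for all $S$ and $z$;*
2. *$g_z(A_z)=r$ whenever $|A_z|=r$;*
3. *for every $S$, at most $t$ indices $z$ have $g_z(S)\ne g_0(S)$.*

*Proof.* Removing the members of $J$ one at a time gives
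$$|A(J)|\ge\sum_{z\in J}|A_z|-b(|J|-1)\qquad\text{for }1\le|J|\le2t.\tag3$$
Define
$$\Phi(S,J)=|S\cup A(J)|-\sum_{z\in J}(|A_z|-2b).$$
This is a coverage function minus a modular function, so it is submodular in the pair $(S,J)$. By (3), $\Phi(S,J)\ge b|J|$ whenever $|J|\le2t$. For $Z'\subseteq Z$, let
$$g_{Z'}(S)=\min\Big\{r,\ \min_{J\subseteq Z',\,|J|\le t}\Phi(S,J)\Big\}.$$

The function $g=g_{Z'}$ is integer-valued and monotone, and $0\le g(S)\le|S|$. To check submodularity, take two sets $S,T$. If one of them has value $r$, the inequality follows from monotonicity and $g\le r$. Otherwise let $J,J'$ be their minimizers. Then
$$g(S)+g(T)\ge\Phi(S\cup T,J\cup J')+\Phi(S\cap T,J\cap J').$$
The second term is at least $g(S\cap T)$. The first is at least $g(S\cup T)$, because either $|J\cup J'|\le t$ or the term is at least $bt\ge r$. Hence $g$ is a matroid rank function.

Set $g_0=g_Z$ and $g_z=g_{Z\setminus\{z\}}$. Property 1 follows by taking $J=\{z\}$. If $|A_z|=r$, $z\notin J$ and $|J|\le t$, then (3) applied to $J\cup\{z\}$ gives $\Phi(A_z,J)\ge r+b|J|$. This proves property 2. For property 3, note that $g_0\le g_z\le r$, so all values agree if $g_0(S)=r$. Otherwise fix a minimizer $J$ for $g_0(S)$. Then $g_z(S)=g_0(S)$ for every $z\notin J$. ∎

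A bound on pairwise intersections would lose a factor $t$ in the hypothesis of Lemma 1. The next lemma avoids this loss.

**Lemma 2.** *Let $\Delta\ge40000$, let $T$ be a positive integer, and let $\sigma\ge(2T+1)^{800}$. There are local codes such that:*

1. *$|Z^*|\ge\sigma^{\Delta q/400}$;*
2. *for every nonempty $J\subseteq Z$ with $|J|\le T$, there are $z\in J$ and $U\subseteq\operatorname{dom}z$ with $|U|\ge q/2$ such that, at every $v\in U$, no other member of $J$ uses the word $z_v$.*

*Proof.* **Choice of the codes.** A *node* is a pair $(v,x)$ with $x\in\Sigma^{E(v)}$. Keep each node independently with probability $p=\sigma^{-0.495\Delta}$. Let $\mathcal C_v$ consist of the kept words at $v$ that differ from every other kept word at $v$ on more than $\Delta/3$ edges.

A node $(v,x)$ *lies in the cell* $(e,a)\in E\times\Sigma$ if $e\in E(v)$ and $x_e=a$. The cells of a node set $W$ are those in which some node of $W$ lies. Call $W$ *bad* if it has at least $q/2$ nodes, at most $T$ nodes at each vertex, and fewer than $0.49\Delta|W|$ cells.

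Fix $y\in\Sigma^E$, and condition on its $q$ nodes $(v,y|_{E(v)})$ being kept. At each vertex, another word within distance $\Delta/3$ of $y|_{E(v)}$ is kept with probability at most $2^\Delta\sigma^{\Delta/3}p\le1/2$. These events are independent across vertices. So $y$ gives a perfect assignment with conditional probability at least $2^{-q}$.

We next bound the conditional probability that some bad set is kept. Let $W$ be bad, with $N$ nodes, of which $N_0$ are nodes of $y$. Let $M^+$ count its cells $(e,a)$ with $a\ne y_e$. The $N_0$ nodes of $y$ lie in at least $\Delta N_0/2$ other cells, so
$$M^+<0.49\Delta N-0.5\Delta N_0 .$$

Describe $W$ by a *pattern* together with $M^+$ symbols. The pattern gives the number of nodes at each vertex. For each node and each edge $e$ at its vertex, it also gives a number in $\{0,\dots,2T\}$. The number 0 stands for $y_e$, and positive numbers name the other symbols used on $e$. Since $q\le2N$, there are at most
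$$(T+1)^q(2T+1)^{\Delta N}\le(2T+1)^{2\Delta N}$$
patterns with $N$ nodes. A pattern determines $N_0$ and $M^+$. So the expected number of kept bad sets with a given pattern is at most
$$\sigma^{M^+}p^{N-N_0}\le\sigma^{-0.005\Delta N}\le(2T+1)^{-4\Delta N}.$$
Hence some bad set is kept with conditional probability at most $\sum_{N\ge q/2}3^{-2\Delta N}\le2^{-q-1}$.

Summing over $y$, the expectation of $|Z^*|\cdot\mathbf 1[\text{no bad set is kept}]$ is at least
$$\sigma^{\Delta q/2}p^q2^{-q-1}=\sigma^{\Delta q/200}2^{-q-1}\ge\sigma^{\Delta q/400}.$$
Fix an outcome in which property 1 holds and no bad set is kept.

**Distance between members of $Z$.** We have $\lambda\le0.01$. By (1), the domain of a dense assignment has at least $0.98q$ vertices.

Let $z\ne z'$ belong to $Z$, and let $X$ be the set of vertices where both are defined and their words differ. If $X$ were empty, their union would be dense, contradicting maximality. At $v\in X$, the two words differ on more than $\Delta/3$ edges. At least $(1/3-0.02)\Delta$ of these edges are satisfied by both assignments, and each such edge leads to another vertex of $X$. By (1),
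$$|X|\ge0.3q.\tag4$$

**Property 2.** Order $J$ arbitrarily. Let $W$ be the set of nodes $(v,z_v)$ used by members of $J$, and let $N=|W|$. The set $W$ is kept, so it is not bad. Its number of cells is therefore $M\ge0.49\Delta N$.

The *tag* of a node is the set consisting of its first two users in $J$, or of its only user. A pair consisting of a node and an edge at its vertex is *broken* if some member of the tag does not satisfy the edge. There are at most $0.02\Delta N$ broken pairs. Let $M_1\le0.02\Delta N$ count the cells $(e,a)$ that contain a node whose pair with $e$ is broken.

Every other cell contains a node of $W$ at each end of its edge. Call such a cell *tight* if it contains exactly two nodes of $W$, and let $M_2$ count the tight cells. Each node lies in $\Delta$ cells, so
$$\Delta N\ge M_1+2M_2+3(M-M_1-M_2).$$
This gives $M_2\ge3M-2M_1-\Delta N\ge0.43\Delta N$.

The two nodes of a tight cell have the same tag. Indeed, each member of either tag satisfies the edge, and therefore uses both nodes. So each tag consists of the first two common users of the nodes, or of their only common user.

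For a tag $Y$, let $V_Y$ be the set of vertices that have a node with tag $Y$. Different nodes at one vertex have disjoint sets of users. Hence
$$\sum_Y|V_Y|=N,\qquad\sum_Y\mathrm{ed}(V_Y,V_Y)\ge2M_2\ge0.86\Delta N .$$
By averaging and (1), some tag $Y$ has $|V_Y|\ge0.85q$. If $Y$ had two members, they would agree on $V_Y$, contradicting (4). Thus $Y=\{z\}$, and $z$ is the only user of its word at each vertex of $U=V_Y$. ∎

A consistent set need not cover all vertices, and its words can be wrong near the uncovered ones. The next lemma chooses the slots so that few projections are affected.

**Lemma 3.** *Fix $\delta\in(0,1/4]$ and an integer $\ell\ge1$. Put $\tau=1/(100(\ell+1))$ and $\eta=\tau/4$. Let $\alpha\ge2$, let $b\ge r/(8\alpha)$ be an integer, and let $q$ be even with $\frac12\delta b\log\alpha\le q\le\delta b\log\alpha$. There are an integer $s=O(\log\alpha)$, a degree $\Delta\ge40000$ with $\Delta=O(\alpha^{(1+2\delta)/\ell})$, and nonempty sets $P_i\subseteq B_i\subseteq V$ for $i\in[r]$, such that:*

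1. *every $U\subseteq V$ with $|U|\ge\eta q$ is disjoint from $P_i$ for at most $b$ indices $i$;*
2. *every $K\subseteq V$ with $|K|\ge(1-\eta)q$ has a subset $K^*$ such that each vertex of $K^*$ has at least $0.99\Delta$ edges into $K^*$, and at most $b$ indices satisfy both $B_i\subseteq K$ and $P_i\not\subseteq K^*$;*
3. *$|B_i|\le D:=s+(\ell-1)s^2$, and each vertex lies in $B_i$ for $O(\alpha D^2)$ indices $i$.*

*The implied constants depend only on $\delta$ and $\ell$.*

*Proof.* Let $\xi=\alpha^{-1-\delta}/500$. Choose $s=O(\log\alpha)$ with
$$\exp(-\eta s)\le\xi,\qquad s\exp(-\tau^\ell s)\le\xi/2.$$
Choose the least $\Delta$ for which $\rho=(2\lambda/\tau)^2=16/(\tau^2\Delta)$ satisfies $s\rho^\ell\le\xi/2$. Then $\rho<1$, $\lambda<\tau/2$, and $\Delta$ obeys the stated bounds.

Generate $2r$ slots independently. For each, draw $s$ independent uniform vertices to form $P_i$. From each drawn vertex start $s$ independent random walks of length $\ell-1$, and let $B_i$ contain all visited vertices. For fixed $U$ with $|U|\ge\eta q$, the set $P_i$ misses $U$ with probability at most $\xi$.

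Now fix $K$ as in property 2. Let $I_0=V\setminus K$, and let $I_j$ be the set of vertices with more than $\tau\Delta$ edges into $I_{j-1}$. If $|I_{j-1}|\le\eta q$, then (2) gives
$$\tau|I_j|\le2\eta|I_j|+\lambda\sqrt{|I_j||I_{j-1}|},$$
so $|I_j|\le\rho|I_{j-1}|$. By induction, $|I_j|\le\rho^j\eta q$.

Starting from $I_\ell$, repeatedly add a vertex with more than $\tau\Delta$ edges into the current set, and call the final set $I^*$. We claim that $|I^*|\le2|I_\ell|$. This is clear if $I_\ell$ is empty. Otherwise, a current set $Y$ of size $2|I_\ell|$ would have $\mathrm{ed}(Y,Y)>\tau\Delta|Y|$. By (1), it would have $|Y|>(\tau-\lambda)q>2\eta q$, which is impossible.

Let $K^*=V\setminus(I_0\cup\dots\cup I_{\ell-1}\cup I^*)$. A vertex of $K^*$ has at most $\tau\Delta$ edges into each of these $\ell+1$ sets, so it has at least $0.99\Delta$ edges into $K^*$. A walk that starts in $I_j$ with $j<\ell$ visits $I_0$ with probability at least $\tau^\ell$. Therefore
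$$\Pr[B_i\subseteq K,\ P_i\not\subseteq K^*]\le s\exp(-\tau^\ell s)+s|I^*|/q\le\xi .$$

For a fixed $U$ or $K$, the corresponding event occurs in more than $b$ slots with probability at most
$$\binom{2r}{b}\xi^b\le(16\mathrm e\,\alpha\xi)^b\le\alpha^{-\delta b}/10\le2^{-q}/10 .$$
By a union bound, properties 1 and 2 both hold with probability at least $4/5$.

Every step of a walk is uniformly distributed, so a fixed vertex lies in $B_i$ with probability at most $D/q$. Call slot $i$ *crowded* if some vertex of $B_i$ lies in more than $20rD^2/q$ other sets $B_j$. By Markov's inequality, a slot is crowded with probability at most $1/10$, and more than $r$ slots are crowded with probability at most $1/5$.

So some outcome has properties 1 and 2 and at least $r$ slots that are not crowded. Keep $r$ such slots. Property 3 follows because $r/q=O(\alpha)$. ∎

It remains to enforce agreement on long symbols with few matroids. Alon and Alweiss (2020) constructed vectors as in the next lemma, of length $O(h)+d^{O(\log\log d)}$. They used an argument of Gargano, Körner, and Vaccaro (1993), which examines the first and the last position where two words differ. We use that argument in higher dimension. Fotakis, Platanos, and Tolias (2026) give a related construction of qualitatively independent partitions.

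**Lemma 4.** *For fixed $\delta>0$ and all positive integers $h,d$, there is a map $\psi:\{0,1\}^h\to\mathbb Z^\kappa$ with $\kappa=O(h+d^{1+\delta})$ such that, for $x\ne x'$, every $j\in[d]$ occurs as a coordinate of $\psi(x)-\psi(x')$.*

*Proof.* Let $\nu=\lceil2/\delta\rceil$ and $w=\lceil d^{1/\nu}\rceil$. Let $X=[w]^\nu\times[H]$, where $H=\max\{\nu w^2,\lceil h/w^\nu\rceil\}$. Then $h\le|X|=O(h+d^{1+\delta})$.

Choose distinct $a_1,\dots,a_d\in[w]^\nu$ and put $p_j=(a_j,\|a_j\|^2)\in X$. Among these points, $p_j$ is the unique minimizer of the linear function $\varphi_j(a,y)=y-2\langle a_j,a\rangle$.

Regard $x$ as a 0/1 function on $\mathbb Z^{\nu+1}$ supported on $h$ fixed points of $X$. For $u\in X+X$, define
$$\psi^+(x)_u=\sum_{j=1}^d j\,x(u-p_j),$$
and let $\psi=(\psi^+,-\psi^+)$. Its length is at most $2^{\nu+2}|X|$.

Given $x\ne x'$ and $j$, let $u_0$ minimize $\varphi_j$ on the support of $x-x'$, and put $u=u_0+p_j$. For $j'\ne j$ we have $\varphi_j(u-p_{j'})<\varphi_j(u_0)$, so $x-x'$ vanishes at $u-p_{j'}$. Hence $\psi^+(x)_u-\psi^+(x')_u=\pm j$. ∎

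**Lemma 5.** *Fix $\delta>0$. Suppose that each slot holds at most $F$ edges and each edge is held by at most $d$ slots, where $d\ge2$. Then the consistent sets are the common independent sets of*
$$O\big(Fh+Fd^{1+\delta}\log(Fd)\big)$$
*unit partition matroids.*

*Proof.* In each of $R$ rounds, color the edges independently and uniformly with $8F$ colors. A slot is *active* on one of its edges in a round if none of its other edges has the same color.

Two slots that hold $e$ are both active on $e$ in a given round with probability at least $3/4$. By Hoeffding's inequality, the probability that this happens in at most $R/2$ rounds is at most $\exp(-R/8)$. Each such failure event depends on the colors of at most $2F$ edges, and each edge affects at most $Fd^2$ events. By the Lovász local lemma, for some even $R=O(\log(Fd))$ there are colorings with no failure. Fix them.

Let $h'=\lceil2h/R\rceil+2$. There is an encoding $\mathrm{enc}:\Sigma\to(\{0,1\}^{h'})^R$ in which distinct codewords agree in fewer than $R/2$ positions. Indeed, in a greedy choice each codeword excludes at most $2^R2^{h'R/2}$ words, so at least $2^{h'R/2-R}\ge2^h$ codewords can be chosen.

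Take $\psi$ from Lemma 4 with parameters $h'$ and $d$. For each edge $e$, give the slots $i$ that hold it distinct numbers $\iota_e(i)\in[d]$. For each round $j$, each color and each coordinate $u\in[\kappa]$, define one partition as follows. If slot $i$ has exactly one edge $e$ of that color in round $j$, put the element $(i,x)$ in the part named
$$\big(e,\ \iota_e(i)+\psi(\mathrm{enc}(x_e)_j)_u\big).$$
Otherwise put the element in a part of its own. One further partition groups the elements by slot.

Consider elements $(i,x)$ and $(i',x')$ with $i\ne i'$. If they agree on all common edges, they never share a part, because $\iota_e(i)\ne\iota_e(i')$.

Suppose instead that $x_e\ne x'_e$ on a common edge, and name the elements so that $\iota_e(i)<\iota_e(i')$. In some round, both slots are active on $e$ and the two encodings differ. By Lemma 4, some coordinate of the difference of their $\psi$-vectors equals $\iota_e(i')-\iota_e(i)$. The two elements then share a part.

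The number of partitions is $1+8FR\kappa$, which is as claimed. ∎

**Theorem 1.** *For every $\epsilon\in(0,1]$ there is $c>0$ with the following property. Let $\alpha\ge2$, $k$, $r$ and $n$ be positive integers with $cr\ge\alpha$, and let $L=\min\{k,\log(n/r)\}$. Assume one of the following:*

*(a) $ck\ge\alpha^{2+\epsilon}$ and $cL\ge\alpha^{1+\epsilon}$. In this case put $\Lambda=Lr/\alpha$.*

*(b) $ck\ge\alpha^{1+\epsilon}$ and $cL\ge\alpha^{\epsilon}$. In this case put $\Lambda=Lr/(\alpha\log\alpha)$.*

*Then there are $k$ unit partition matroids on $n$ elements and a distribution over matroid rank functions $f$ such that always $\mathrm{OPT}=r$ and every optimal solution has $r$ elements. Any algorithm that knows the partition matroids and makes at most $Q$ value calls achieves ratio $\alpha$ with probability at most*
$$(Q+1)\,2^{-c\Lambda}.$$
*The same bound holds for finding a common independent set of size at least $r/\alpha$ in $k$ matroids given by independence or rank oracles, when the maximum size is $r$.*

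*Proof.* **Parameters.** All implied constants depend only on $\epsilon$, and $c$ is chosen last. Let $\delta=\epsilon/4$, $b=\lfloor r/(4\alpha)\rfloor$ and $t=8\alpha$. For small $c$ we have $b\ge r/(8\alpha)$ and $\delta b\log\alpha\ge2$. So $bt\ge r$, and an even $q$ as in Lemma 3 exists.

Apply Lemma 3 with $\ell=1$ in case (a), and with $\ell=\lceil2/\delta\rceil$ in case (b). This gives

- $D=O(\log\alpha)$ and $\Delta=O(\alpha^{1+2\delta})$ in case (a);
- $D=O(\log^2\alpha)$ and $\Delta=O(\alpha^{\delta})$ in case (b).

Each slot holds at most $F=D\Delta$ edges, and each edge is held by at most $d=O(\alpha D^2)$ slots.

Let $h=\lfloor c_1L/F\rfloor$ for a small constant $c_1\le1$. The quantity $F\log\alpha$ is $O(\alpha^{1+\epsilon})$ in case (a) and $O(\alpha^\epsilon)$ in case (b). Hence $h\ge800\log(32\alpha+1)$ if $c$ is small enough in terms of $c_1$. Take the local codes from Lemma 2 with $T=2t$.

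The construction has at most $r2^{hF}\le r2^L\le n$ elements. In Lemma 5, we have $Fh\le c_1k$. The term $Fd^{1+\delta}\log(Fd)$ is $O(\alpha^{2+\epsilon})$ in case (a) and $O(\alpha^{1+\epsilon})$ in case (b). So at most $k-1$ matroids are used if $c_1$, and then $c$, are small enough. We reach exactly $n$ elements by adding copies of one element, with the same parts and the same projection. We repeat matroids as needed.

**The objective.** Let $J\subseteq Z$ with $1\le|J|\le2t$, and take $z$ and $U$ from Lemma 2. If the point of $A_z$ in slot $i$ also lies in $A(J\setminus\{z\})$, then $P_i\cap U=\emptyset$. By property 1 of Lemma 3, this happens for at most $b$ slots. Thus Lemma 1 applies.

Define $f_0(S)=g_0(\pi(S))$ and $f_z(S)=g_z(\pi(S))$. These are matroid rank functions, since $\pi$ only replaces points by copies. Let $f=f_z$ for a uniformly random $z\in Z^*$. The consistent set that projects onto $A_z$ has value $r$, and no feasible set has more than $r$ elements. Hence $\mathrm{OPT}=r$, and every optimal solution has $r$ elements.

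**Every feasible set has small value under $f_0$.** Let $S$ be feasible. If $|S|\le b$, then $f_0(S)\le b$. Otherwise let $K$ be the union of the sets $B_i$ over the slots used by $S$. More than $b$ slots have $P_i$ disjoint from $V\setminus K$, so $|K|>(1-\eta)q$. By property 2 of Lemma 3, all but at most $b$ slots of $S$ have $P_i\subseteq K^*$. In particular, $K^*$ is nonempty.

By consistency, $S$ defines an assignment on $K$ that satisfies every edge inside $K$. Its restriction to $K^*$ is dense, so it extends to some $z'\in Z$. Then $|\pi(S)\setminus A_{z'}|\le b$, and Lemma 1 gives $f_0(S)\le3b$. In both cases,
$$f_0(S)\le3b<r/\alpha.\tag5$$

**Counting calls.** Fix the random bits of the algorithm and answer its calls by $f_0$, stopping it if it attempts more than $Q$. Count its output as one more queried set. By Lemma 1, all but at most $(Q+1)t$ choices of $z$ make $f_z$ agree with $f_0$ on all these sets. For such $z$ the run on $f_z$ is the same, and it fails by (5).

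Since $t\le2^{h/800}$, the success probability is at most
$$\frac{(Q+1)t}{|Z^*|}\le(Q+1)\,2^{-h\Delta q/800}.$$
Finally, $h\Delta\ge c_1L/(2D)$ and $q=\Omega(r\log\alpha/\alpha)$. Thus $h\Delta q=\Omega(\Lambda)$ in both cases.

For the last statement, use $k-1$ partition matroids together with the matroid whose rank function is $f$. The maximum size of a common independent set is $r$. Every such set $S$ is consistent and has $f(S)=|S|$. Each independence or rank call can be answered with at most one value call, so the same bound applies. ∎

In these instances, every element of an optimal solution has the largest possible singleton value, namely 1. So the lower bound also holds under the assumption that Gu, Bian, and Qian (2023) make for SPROUT++, which requires the optimal elements to have nearly maximum singleton values.

The first corollary compares Theorem 1 with the guarantee $O(\min\{k,r/C\})$ of SPROUT. For large $k$, its budget of $n^{C+2}$ calls exceeds that of SPROUT.

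**Corollary 1.** *For every $\epsilon\in(0,1/2)$ there is $c'>0$ with the following property. Let $k\ge2$, $1\le C\le r\le2^k$ and $n=r2^k$. Let $\alpha\ge2$ be an integer with*
$$\alpha\le c'\min\Big\{k^{1/2-\epsilon},\frac rC\Big\}\qquad\text{or}\qquad\alpha\le c'\min\Big\{k^{1-\epsilon},\frac r{C\log k}\Big\}.$$
*Then every algorithm with at most $n^{C+2}$ calls has an instance on which it achieves ratio $\alpha$ with probability at most $2^{-kC}$.*

*Proof.* Take $c'=\min\{1,c/8\}$. Here $L=k$, and the two conditions imply cases (a) and (b) of Theorem 1, respectively, with $c\Lambda\ge8kC$. Also $n^{C+2}+1\le2^{7kC}$. ∎

**Corollary 2.** *Consider algorithms that succeed with probability at least $1/2$, either for the problem in Definition 2 or for unweighted $k$-matroid intersection.*

1. *For every $\epsilon\in(0,1)$ and every sufficiently large fixed $k$, ratio $k^{1-\epsilon}$ requires $2^{\Omega(n)}$ calls. The implied constant depends on $k$ and $\epsilon$.*
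2. *If an algorithm has a constant ratio and makes $\gamma(k,r)\,n^{O(1)}$ calls, then $\gamma(k,r)=2^{\Omega(kr)}$ for all sufficiently large $k$ and $r$.*

*Proof.* For the first part, use case (b) with $\alpha=\lceil k^{1-\epsilon}\rceil$ and $r=\lfloor n/2^k\rfloor$. For the second, use case (a) with constant $\alpha$ and $n=r2^k$, and note that $n^{O(1)}=2^{O(k+\log r)}$. ∎

## SAMPLE and SPLIT Algorithms

We now give upper bounds for the two terms in $L=\min\{k,\log(n/r)\}$. The first algorithm applies the random enumeration of SPROUT++ to larger sets. Given $\alpha$, SAMPLE puts $C=\lceil2r/\alpha\rceil$ and draws $\lceil\alpha(\mathrm en/r)^C\rceil$ independent uniform $C$-subsets of $\mathcal N$. It returns the best feasible one, or the empty set if there is none.

**Theorem 2.** *For the problem in Definition 2 and $2\le\alpha\le r$, SAMPLE achieves ratio $\alpha$ with probability at least $1-1/\mathrm e$, using $\alpha\,(2n/r)^{O(r/\alpha)}$ calls. Consequently, if the hypotheses of Theorem 1(a) hold and $n/r\le2^k$, the optimal number of calls for success probability $1/2$ is $(n/r)^{\Theta(r/\alpha)}$.*

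*Proof.* Let $O=\{o_1,\dots,o_r\}$ be optimal. For $A\subseteq O$, submodularity gives
$$f(A)\ge f(\emptyset)+\sum_{o_i\in A}f(o_i\mid\{o_1,\dots,o_{i-1}\}).$$
A uniform $C$-subset $A$ of $O$ therefore satisfies
$$\mathbb E f(A)\ge\frac Cr\,\mathrm{OPT}.\tag6$$
Since $C/r\ge2/\alpha$ and $f(A)\le\mathrm{OPT}$, such a subset has ratio $\alpha$ with probability at least $1/\alpha$.

A sample lies in $O$ with probability $\binom rC/\binom nC\ge(r/(\mathrm en))^C$, and is then uniform in $O$. This gives the success probability. Each sample costs one feasibility call and one value call. The last statement follows from Theorem 1(a), whose hypotheses imply $\log\alpha=O(\log(n/r))$. ∎

The second algorithm is meant for large $n$. It combines randomized divide-and-conquer (Chen et al. 2009) with recursive greedy (Chekuri and Pál 2005), and lets the branching grow like a tower.

Let $a_0=1$ and $a_{j+1}=2^{a_j}$, so that $\log^*C$ is the least $j$ with $a_j\ge C$. For a power of two $C$, put $C_j=\max\{1,C/a_j^2\}$. Let $H\le\log^*C$ be the first index with $C_H=1$. For $j<H$, the number $t_j=C_j/C_{j+1}$ is an integer between 2 and $C_j$.

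**Algorithm SPLIT$(X,B,j)$**

1. If $j=H$, return the set $S\subseteq X$ with $|S|\le1$ that maximizes $f(B\cup S)$.
2. Otherwise, repeat the following trial $t_j^{2kC_j}$ times.
   - Color every part of every matroid independently and uniformly from $[t_j]$.
   - Let $X_i$ consist of the elements of $X$ whose $k$ parts all have color $i$.
   - For $i=1,\dots,t_j$, let $S_i=\text{SPLIT}(X_i,\ B\cup S_1\cup\dots\cup S_{i-1},\ j+1)$.
   - Record $S=\bigcup_iS_i$.
3. Return the recorded set $S$ that maximizes $f(B\cup S)$.

**Theorem 3.** *Let $f$ be monotone, let the constraints be $k$ given unit partition matroids, and let $C\le r$ be a power of two. With probability at least $1/2$, SPLIT$(\mathcal N,\emptyset,0)$ achieves ratio $(1+\log^*C)\,r/C$. It makes $O(C2^{8kC}n)$ calls. In particular, every ratio $\alpha$ with $2(1+\log^*r)\le\alpha\le r$ is achieved with $n\,2^{O(kr\log^*r/\alpha)}$ calls.*

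*Proof.* Elements of different sets $X_i$ share no part, so by induction every output is feasible.

We claim that for each feasible $O\subseteq X$ with $|O|\le C_j$, the output $S$ of SPLIT$(X,B,j)$ satisfies
$$(H-j+1)\,f(S\mid B)\ge f(O\mid B)$$
with probability at least $1/2$. This is clear for $j=H$.

For $j<H$, split $O$ into sets $O_1,\dots,O_{t_j}$ of size at most $C_{j+1}$. The $k|O|$ parts that meet $O$ are distinct. So a trial has $O_i\subseteq X_i$ for all $i$ with probability at least $t_j^{-kC_j}$. Given this, all its recursive calls satisfy the claim for their sets $O_i$ with probability at least $2^{-t_j}\ge t_j^{-kC_j}$. Hence both events occur in some trial with probability at least $1-1/\mathrm e$.

In that trial, monotonicity and submodularity give
$$(H-j)\,f(S\mid B)\ge\sum_if(O_i\mid B\cup S_1\cup\dots\cup S_{i-1})\ge f(O\mid B\cup S)\ge f(O\mid B)-f(S\mid B).$$
The returned set is at least as good, which proves the claim. By (6), which holds for every $C\le r$, some feasible set of size $C$ has value at least $(C/r)\mathrm{OPT}$. The ratio follows.

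For $j<H$ we have $\log t_j\le2a_j$, so
$$\sum_{j<H}C_j\log t_j\le2C\sum_j\frac1{a_j}\le4C.$$
The recursion therefore has $\prod_{j<H}t_j^{1+2kC_j}\le C2^{8kC}$ leaves. Each leaf makes at most $n+1$ calls, and the number of calls at inner levels is at most the number of leaves.

For the last statement, take the least power of two $C\ge r(1+\log^*r)/\alpha$. The bounds on $\alpha$ ensure that $C\le r$ and $C=O(r\log^*r/\alpha)$. ∎

The instances of Theorem 1 belong to the class covered by Theorem 3. So when $n/r>2^k$ and the hypotheses of both theorems hold, Theorem 1(a) is tight for this class up to a factor $O(\log^*r)$ in the exponent and a factor $n$ in the number of calls.

## Conclusion

This paper studies the trade-off between oracle calls and approximation ratio that partial enumeration gives under $k$ matroid constraints. Under the hypotheses of Theorem 1(a) and for $n/r\le2^k$, the optimal number of calls is $(n/r)^{\Theta(r/\alpha)}$. The lower bound persists, with a logarithmic loss in the exponent, up to ratio $k^{1-\epsilon}$.

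We leave three questions open. Can the factor $\log\alpha$ in Theorem 1(b) be removed? Does a $2^{\Omega(n)}$ bound hold for ratios linear in $k$? For general matroids and large $n$, can a constant ratio be achieved with $2^{O(kr)}n^{O(1)}$ calls, matching Corollary 2?
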